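# Discarded X-rays can hide an image without containing an algebraic curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted variational methods for metal artifact reduction discard a set of rays, such as those crossing two metals, and reconstruct from the rest. For the planar interior problem, Hägg recently proved that nonuniqueness is always explained by an ellipse. We show that no such criterion holds for general metal masks, even if algebraic curves of every degree are admitted. In the continuous linear model, we construct finitely many disjoint circular metals and a nonzero smooth compactly supported image whose sinogram vanishes on every ray crossing at most one metal. Yet no nonzero compactly supported distribution has its sinogram supported both in the discarded set and in an algebraic curve. The example persists under small changes of the metals. We then study metal traces in which an embedded curve of rays is retained. For sufficiently small circular metals in nondegenerate position, nonuniqueness is equivalent to a combinatorial condition, whereas the presence of an algebraic curve is equivalent to a linear balance law. The two agree for up to three metals and can differ for four. For one convex metal, the hidden images are weakly dense whenever the retained rays pivot inside it.

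## 1. Introduction

Metal implants corrupt part of the projection data in X-ray computed tomography (CT). Many methods of metal artifact reduction (MAR) therefore treat a set of rays, the *mask*, as missing. The classical mask is the whole metal trace [1]. Wang et al. [2] discard only the rays through two separate metals and the most attenuated rays, and they obtain sharper reconstructions. Their choice raises a basic question: how can one tell from a mask whether the remaining rays determine the image?

Microlocal analysis describes the streaks caused by metals and by masks [3, 4], but it does not decide this question. The standard examples of nonuniqueness come from curves of rays. The sinogram of a point mass lives on the lines through a point. There is also a distribution whose sinogram lives on the tangents of an ellipse, and Boman [5] showed that no other convex boundary has this property. The Wigner distributions of two Hermitian matrices [6, 7] give sinograms on algebraic curves of every degree. After smoothing, each of these yields an image that is invisible outside a small neighbourhood of the curve.

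The closest earlier result is the converse proved by Hägg [8]. For open convex sets $D_0,D$, a nonzero function in $C_c^\infty(D)$ can integrate to zero over all lines meeting $D_0$ if and only if an ellipse fits between $\overline{D_0}$ and $D$. His proof turns the function into a pair of self-adjoint operators and then compresses them to $2\times2$ matrices. This suggests a natural extension, the *curve criterion*: a mask should hide an image only if it contains the spectral curve of two Hermitian matrices of some size.

We show that the curve criterion is false, and that it fails for the mask of [2]. Our contributions are the following.

- We construct circular metals whose overlap mask hides a smooth image but contains no such curve of any degree (Theorem 3.1). As a consequence, the spectrum of a pencil of two self-adjoint operators can have a neighbourhood that contains the spectrum of no matrix pencil (Corollary 3.2).
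- For the trace of small circular metals with a retained curve of rays, we characterize both the existence of a hidden image and the existence of an algebraic curve (Theorem 3.3). Four is the least number of metals for which the answers differ.
- For a convex metal, we prove that the hidden images remain weakly dense when any embedded curve of rays pivoting inside it is retained (Theorem 3.4). A single such arc can nevertheless exclude every algebraic curve.

The mechanism is that a curve has finitely many branches, which obey counting identities. Operators escape these identities because $\ell^2\cong\ell^2\oplus\ell^2$. This parallels Tarski's alternative between invariant measures and paradoxical decompositions [9].

Our tools include the Weyl calculus [6], the Cuntz isometries [10], and Halmos's observation that the identity is a sum of two commutators [11]. We also use avoided eigenvalue crossings, whose effect on Wigner distributions is noted in [7]. Excluding all algebraic curves by one trace relation has a precedent in work of Fabre [12].

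All results concern exact data in the continuous linear model. Section 2 fixes notation, Section 3 states the theorems, and Section 4 proves them. Section 5 gives examples and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Masked CT data

Put $\omega_\theta=(\cos\theta,\sin\theta)$, $\omega_\theta^\perp=(-\sin\theta,\cos\theta)$ and
$$\ell(\theta,s)=\{x:x\cdot\omega_\theta=s\}=\ell(\theta+\pi,-s).$$
For a compactly supported distribution $f$, the projection $\mathcal Pf(\theta,\cdot)$ is the push-forward of $f$ under $x\mapsto x\cdot\omega_\theta$. It depends continuously on $\theta$. Its moments
$$\int s^k\,\mathcal Pf(\theta,s)\,ds=\langle f,(x\cdot\omega_\theta)^k\rangle \tag{2.1}$$
are homogeneous polynomials of degree $k$ in $\omega_\theta$.

**Definition 1.** A set $U$ of lines *hides* a compactly supported distribution $f$ if $f\ne0$ and $\operatorname{supp}\mathcal Pf\subset U$. An *image* is a real function in $C_c^\infty(\mathbb R^2)$.

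For disjoint metals $D_1,\dots,D_J$, the *overlap mask* is
$$O_m=\{\ell:\ \ell\text{ meets at least two of the }D_j\}.$$
The model of [2] uses the data $Y$ through the term $\|W\odot(\mathcal Pu-Y)\|^2$. The weight $W$ vanishes exactly on $O_m\cup O_t$, where $O_t$ is the part of the metal trace on which $Y\ge t\max Y$.

### 2.2. Hyperbolic curves and operator pencils

**Definition 2.** Let $p(s,\xi)$ be a real homogeneous polynomial of degree $n\ge1$ on $\mathbb R\times\mathbb R^2$. Suppose it is monic in $s$ and has only real roots $s$ for every real $\xi$. Then $\{\ell(\theta,s):p(s,\omega_\theta)=0\}$ is a *hyperbolic curve*.

The lines through a point have degree one, and the tangents of an ellipse have degree two. The ordered roots $s_1(\theta)\le\dots\le s_n(\theta)$ are continuous and satisfy
$$s_j(\theta+\pi)=-s_{n+1-j}(\theta). \tag{2.2}$$
By Newton's identities, $\sum_js_j(\theta)^k$ is a homogeneous polynomial of degree $k$ in $\omega_\theta$. Throughout, $\theta_k=2\pi k/3$ for $k=0,1,2$. Since $\sum_k\omega_{\theta_k}=0$,
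$$\sum_{k=0}^2\sum_{j=1}^ns_j(\theta_k)=0. \tag{2.3}$$

A *pencil* is a family $A_\theta=A\cos\theta+B\sin\theta$, where $A,B$ are bounded self-adjoint operators on a nonzero Hilbert space. Its *spectrum* is the compact set of lines $\ell(\theta,s)$ with $s\in\operatorname{spec}A_\theta$. The spectrum of a matrix pencil is a hyperbolic curve, and every hyperbolic curve arises in this way [13].

The first lemma is standard [6, 7].

**Lemma 2.1.** *For a pencil and a unit vector $\psi$, the formula*
$$\widehat w(\xi)=\langle e^{-i(\xi_1A+\xi_2B)}\psi,\psi\rangle$$
*defines a real distribution $w$ supported in the closed joint numerical range of $(A,B)$. Suppose an open set $U$ contains the spectrum. If $\varphi\ge0$ is a mollifier with sufficiently small support, then $U$ hides the image $f=w*\varphi$, and $\mathcal Pf\ge0$.*

The second shows that hyperbolic curves account for every sinogram carried by an algebraic curve, or by part of one.

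**Lemma 2.2.** *Let $f\neq0$ be a compactly supported distribution. If $\mathcal Pf(\theta,\cdot)$ has finite support for uncountably many $\theta$, then $\operatorname{supp}\mathcal Pf$ contains a hyperbolic curve.*

Both proofs are given in Appendix A.

## 3. Hidden images without curves

### 3.1. The overlap mask of circular metals

**Theorem 3.1.** *There are open discs $B_1,\dots,B_J$ with disjoint closures, concentric closed discs $B_j'\subset B_j$, and an image $f$ such that the following holds for all metals with $B_j'\subset D_j\subset B_j$.*

1. *The mask $O_m$ hides $f$, and $f$ is nonzero at a point outside all the $\overline{B_j}$.*
2. *The mask $O_m$ contains no hyperbolic curve. Hence every distribution hidden by $O_m$ has projections of infinite support in all but countably many directions. In particular, its sinogram is not supported in an algebraic curve.*

**Corollary 3.2.** *There are a pencil $A_\theta$ and $\varepsilon>0$ such that no Hermitian matrix pencil $A'_\theta$, of any size, satisfies $\operatorname{spec}A'_\theta\subset\operatorname{spec}A_\theta+[-\varepsilon,\varepsilon]$ for all $\theta$.*

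### 3.2. Metal traces with a retained scan

A *scan* is a compact embedded $C^2$ curve $G$ in the manifold of lines that is locally a graph $s=\beta(\theta)$. It may be disconnected and may have end points. The *pivot* of its line $\ell(\theta,\beta(\theta))$ is the point
$$c(\theta)=\beta(\theta)\omega_\theta+\beta'(\theta)\omega_\theta^\perp$$
about which that line is turning.

**Definition 3.** Let $S\subset\mathbb R^2$ be a nonempty compact set containing no pivot of $G$. It is *two-sided* if every line of $G$ that meets $S$ does so on both sides of its pivot. If $S$ is finite, a *balanced weight* is a nonzero function $m:S\to[0,\infty)$ such that, on every line of $G$, the two sides of the pivot carry equal total weight.

**Theorem 3.3.** *Let $G$ be a scan and $E\subset\mathbb R^2$ a nonempty finite set. Assume that no point of $E$ is a pivot or lies on an end line of $G$. Put*
$$U_\varepsilon=\{\ell:\operatorname{dist}(\ell,E)<\varepsilon\}\setminus G .$$
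*For all sufficiently small $\varepsilon>0$:*

1. *$U_\varepsilon$ hides an image if and only if $E$ has a two-sided subset.*
2. *$U_\varepsilon$ contains a hyperbolic curve if and only if $E$ has a balanced weight.*

*The two conditions are equivalent when $|E|\le3$, and they can differ when $|E|=4$.*

**Theorem 3.4.** *Let $D$ be a bounded open convex set and $G$ a scan with all its pivots in $D$. Let $U$ consist of the lines that meet $D$ and do not belong to $G$.*

1. *The images in $C_c^\infty(D)$ hidden by $U$ are weak-$*$ dense in the real space $\mathcal E'(D)$.*
2. *There are such a set $D$ and a single arc $G$ for which $U$ contains no hyperbolic curve.*

## 4. Analysis of the masks

### 4.1. Proof of Theorem 3.1

For $0<a<1$ put $L=\{\pm a,\pm1\}$. The lines $\ell(\theta,\lambda)$ with $\lambda\in L$ are the tangents of two concentric circles. By (2.3), a curve cannot raise all four levels in all three directions $\theta_k$. An operator pencil can.

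**Lemma 4.1.** *Given $a$, there is $C$ such that for every small $\tau>0$ some pencil has the following property. For all $k$ and $\phi$, each $s\in\operatorname{spec}A_{\theta_k+\phi}$ satisfies*
$$|s-\lambda-\tau^2|\le C(\tau^3+\tau|\phi|)\quad\text{for some }\lambda\in L. \tag{4.1}$$

The proof is given in Appendix B. The next lemma provides a mask that forces this displacement.

**Lemma 4.2.** *There are numbers $0<r_1<a<r_2<1$ and $\eta>0$, and finitely many open discs whose closures are disjoint and miss the origin, such that their overlap mask $O$ has the following properties.*

- *(a) $O$ contains every line $\ell(\theta,\lambda)$, $\lambda\in L$, except the twelve lines $\ell(\theta_k,\lambda)$.*
- *(b) $O$ contains $\ell(\theta_k+\phi,\lambda+\sigma)$ whenever $\lambda\in L$, $|\phi|<\eta$, $|\sigma|<\eta$ and $\sigma>-\eta|\phi|$.*
- *(c) $O$ contains no line at distance $r_1$ or $r_2$ from the origin.*
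- *(d) If $\ell(\theta_k,s)\in O$, then $s>\lambda$ for some $\lambda\in L$ lying in the same component of $\mathbb R\setminus\{\pm r_1,\pm r_2\}$ as $s$.*

The proof is given in Appendix C.

*Proof of Theorem 3.1 and Corollary 3.2.* Let $B_j$ be the discs of Lemma 4.2, and take the pencil of Lemma 4.1. Its spectrum lies within $O(\tau)$ of the lines $\ell(\theta,\lambda)$. If $|\phi|<\eta$ and $\tau$ is small, then (4.1) gives
$$s-\lambda\ge\tau^2-C\tau^3-C\tau|\phi|>-\eta|\phi|,$$
so (b) applies. In the remaining directions, the lines $\ell(\theta,\lambda)$ form a compact subset of the open set $O$, by (a). Hence the spectrum lies in $O$ for small $\tau$.

By Lemma 2.1, $O$ hides an image $f$ with $\mathcal Pf\ge0$, and we may arrange that $\mathcal Pf=0$ for $|s|<a/2$. Radon's inversion formula then gives
$$f(0)=-\frac1{4\pi^2}\int_0^{2\pi}\!\!\int\frac{\mathcal Pf(\theta,s)}{s^2}\,ds\,d\theta<0 .$$
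The set $O$ is the increasing union of the overlap masks of slightly smaller concentric open discs. One of these masks contains the compact set $\operatorname{supp}\mathcal Pf$. This gives the discs $B'_j$ and proves part 1.

Suppose that $O$ contains a hyperbolic curve. By (c), each root $s_j(\theta)$ stays in one component of $\mathbb R\setminus\{\pm r_1,\pm r_2\}$. By (d), this component contains a level $\lambda_j\in L$, necessarily unique, and $s_j(\theta_k)>\lambda_j$ for every $k$. By (2.2), $\lambda_{n+1-j}=-\lambda_j$. Therefore
$$\sum_js_j(\theta_k)>\sum_j\lambda_j=0\qquad(k=0,1,2),$$
which contradicts (2.3). Since $O_m\subset O$, part 2 follows from this and Lemma 2.2.

Finally, $O$ contains a neighbourhood of the spectrum of our pencil, but it contains the spectrum of no matrix pencil. This proves Corollary 3.2. ∎

### 4.2. Proofs of Theorems 3.3 and 3.4

Prolong $G$ slightly to a scan $G'$ whose end points are not in $G$. Let $S$ be a compact set containing no pivot of $G'$. A *matching graph* is a nonempty countable graph whose vertices $v$ carry points $x_v\in S$ and whose edges carry lines of $G'$, subject to two rules.

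- The points at the two ends of an edge lie on its line, on opposite sides of the pivot.
- For every vertex $v$ and every line of $G'$ through $x_v$, exactly one edge at $v$ carries that line.

Different vertices may carry the same point.

If $S$ is two-sided for $G'$, there is a matching tree whose root carries any prescribed point of $S$. To build it, give each vertex one child for every line of $G'$ through its point, except the line of the edge to its parent. Two-sidedness supplies the point of the child.

If $S$ is finite and has a balanced weight, there is a finite matching graph. The balance equations have integer coefficients, so they have a nonzero solution $m$ in nonnegative integers. Take $m(x)$ vertices carrying $x$, and match the two sides of each line bijectively.

For each edge $e$, choose a unit normal $n_e$ of its line. On $\ell^2$ of the vertex set, with standard basis $(b_v)$, define
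$$A_\theta b_v=(x_v\cdot\omega_\theta)\,b_v+\tau\sum_{e=\{v,v'\}}(n_e\cdot\omega_\theta)\,b_{v'} . \tag{4.2}$$

**Lemma 4.3.** *A matching graph has bounded degree, so the second term of (4.2) has norm $O(\tau)$. For small $\tau>0$, the spectrum of (4.2) is disjoint from $G$ and consists of lines within distance $O(\tau)$ of $S$.*

The proof is given in Appendix D. For the converse statements we need to continue partial moments analytically.

**Lemma 4.4.** *Let $f$ be an image and $k\ge0$ an integer.*

1. *Let $\alpha<\beta$ be continuous functions on an interval, with graphs disjoint from $\operatorname{supp}\mathcal Pf$. Then $\int_{\alpha(\theta)}^{\beta(\theta)}s^k\mathcal Pf(\theta,s)\,ds$ is real analytic in $\theta$.*
2. *Let $E$ be finite, and let $\Theta$ be the set of angles at which two points of $E$ have the same projection. Let $Z$ be the strip $|\operatorname{Im}\theta|<1$ with disjoint closed discs of radius $\rho<1$, centred at the points of $\Theta$, removed. There is $\varepsilon_1=\varepsilon_1(E,\rho)>0$ with the following property. If every line of $\operatorname{supp}\mathcal Pf$ passes within $\varepsilon\le\varepsilon_1$ of $E$, then for each $x\in E$ the function*
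$$\mu_{x,k}(\theta)=\int_{|s-x\cdot\omega_\theta|\le\varepsilon}s^k\,\mathcal Pf(\theta,s)\,ds,\qquad\theta\in Z\cap\mathbb R,$$
*extends holomorphically to the connected set $Z$.*

The proof is given in Appendix E.

*Proof of Theorem 3.3.* Choose $G'$ so that none of the added lines meets $E$. Sufficiency in part 1 follows from Lemmas 4.3 and 2.1, applied to a matching tree. Sufficiency in part 2 follows from Lemma 4.3, applied to a finite matching graph.

For necessity, note that $x\cdot\omega_\theta-\beta(\theta)$ has derivative $(x-c(\theta))\cdot\omega_\theta^\perp$. For $x\in E$ its zeros are therefore simple. So only finitely many lines $\ell_i=\ell(\vartheta_i,y_i)$ of $G$ meet $E$. Split $E\cap\ell_i$ into $E_i^+$ and $E_i^-$ according to the sign of this derivative. These are the two sides of the pivot.

Choose $\eta>0$ and then $\gamma>0$ so small that $\vartheta_i\pm\gamma\notin\Theta$ and the following hold on $I_i=[\vartheta_i-\gamma,\vartheta_i+\gamma]$.

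- $G$ contains the graph of a function $\beta_i$ through $\ell_i$, and no other line of this graph meets $E$.
- $|\beta_i(\theta)-y_i|<\eta$, and $|x\cdot\omega_\theta-y_i|<\eta$ for $x\in E\cap\ell_i$.
- $|x\cdot\omega_\theta-y_i|>3\eta$ for $x\in E\setminus\ell_i$.

At $\theta=\vartheta_i\pm\gamma$, the points of $E\cap\ell_i$ that project above $\beta_i(\theta)$ are exactly those of $E_i^\pm$.

*Necessity in part 1.* Choose $\rho$ so that all $\vartheta_i\pm\gamma$ lie in $Z$. Take $\varepsilon$ smaller than $\varepsilon_1$, than $\eta$, and than the distances from $E$ to the end lines of the graphs of the $\beta_i$. Suppose $U_\varepsilon$ hides an image $f$, and put
$$S=\{x\in E:\ \mu_{x,k}\not\equiv0\text{ for some }k\}.$$
If $S$ were empty, $\mathcal Pf$ would vanish on an interval of directions. The entire function $\widehat f$ would then vanish on an open cone, and so $f=0$. Hence $S\neq\emptyset$.

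Suppose $S\cap E_i^-=\emptyset$. By Lemma 4.4, the functions
$$\int_{\beta_i(\theta)}^{y_i+2\eta}s^k\,\mathcal Pf(\theta,s)\,ds$$
are analytic on $I_i$. Near $\vartheta_i-\gamma$ they equal $\sum_{x\in E_i^-}\mu_{x,k}=0$, so they vanish on all of $I_i$. As $k$ is arbitrary, $\mathcal Pf$ vanishes between the limits of integration. For $x\in E_i^+$, every $\mu_{x,k}$ therefore vanishes near $\vartheta_i+\gamma$, and hence on $Z$. Thus $S\cap E_i^+=\emptyset$. The reverse implication is proved in the same way, so $S$ is two-sided.

*Necessity in part 2.* It suffices to find a balanced weight when $U_\varepsilon$ contains a hyperbolic curve for a sequence $\varepsilon\to0$. Let $\nu_\theta^\varepsilon$ be the normalized counting measure of the roots of this curve. Its $k$th moment is a homogeneous polynomial of degree $k$ in $\omega_\theta$, bounded uniformly in $\varepsilon$.

Along a subsequence all these polynomials converge. Then $\nu^\varepsilon_\theta$ converges weakly, for every $\theta$, to a probability measure $\nu_\theta$ on $\{x\cdot\omega_\theta:x\in E\}$. For $\theta\notin\Theta$, its mass at $x\cdot\omega_\theta$ is
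$$m(x,\theta)=\int\prod_{x'\in E\setminus\{x\}}\frac{s-x'\cdot\omega_\theta}{(x-x')\cdot\omega_\theta}\,d\nu_\theta(s).$$
This is a rational function of $\tan\theta$ whose poles can only be real or infinite. It takes values in $[0,1]$ on the real line, so it is a constant $m(x)$. These constants sum to one.

No root crosses $\beta_i$, so $\nu^\varepsilon_\theta\big((\beta_i(\theta),\infty)\big)$ is constant on $I_i$. Passing to the limit at the two ends of $I_i$ gives $m(E_i^+)=m(E_i^-)$. Thus $m$ is balanced.

*The number of points.* Let $S$ be two-sided with $|S|\le3$. If no line of $G$ contains three points of $S$, the indicator of $S$ is balanced. Otherwise that line is the only line of $G$ meeting $S$, and the weights $2,1,1$, suitably assigned, are balanced. Section 5.1 gives an example with four points. ∎

*Proof of Theorem 3.4.* Choose $G'$ with all its pivots in $D$. They form a compact set of measure zero. Let $x_0\in D$ be a point outside this set. Take a compact convex set $D'\subset D$ containing $x_0$ and all the pivots in its interior. Then $S=\{x_0\}\cup\partial D'$ is two-sided for $G'$.

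Build a matching tree whose root carries $x_0$, and apply Lemma 2.1 to (4.2) with $\psi$ the basis vector of the root. Using mollifiers of radius at most $\tau$, we obtain hidden images $f_\tau$ supported in a fixed compact subset of $D$. As $\tau\to0$, $\widehat{f_\tau}(\xi)\to e^{-ix_0\cdot\xi}$ pointwise and boundedly. Hence $\int f_\tau\chi\to\chi(x_0)$ for every $\chi\in C^\infty(D)$.

A smooth function annihilating all hidden images therefore vanishes almost everywhere in $D$, and so it is zero. Together with zero, the hidden images form a linear space. Part 1 now follows from the Hahn–Banach theorem. Part 2 is proved in Section 5.2. ∎

The assumption that $G$ is embedded cannot be dropped. If two retained arcs cross transversally, Lemma 4.4 forces the sinogram of every hidden image to vanish on a fixed open wedge between them, and density fails.

## 5. Examples

### 5.1. Four small metals

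Let $E$ consist of
$$x_1=(-1,0),\quad x_2=(0,0),\quad x_3=(1,0),\quad x_4=(0,1).$$
For each of the segments $x_1x_2$, $x_1x_4$, $x_2x_4$ and $x_3x_4$, retain a narrow fan of lines through its midpoint, centred on the line of the segment. The four fans form a scan, and $E$ is two-sided. The balance equations are
$$m(x_1)=m(x_2)+m(x_3),\qquad m(x_1)=m(x_2)=m(x_3)=m(x_4),$$
and their only solution is zero. For small $\varepsilon$, the mask $U_\varepsilon$ therefore hides an image but contains no hyperbolic curve.

### 5.2. One retained arc

Let $D$ be the open strictly convex set with support function $1+\frac1{10}\cos3\theta$. It has constant width $2$. Let $G$ be given by
$$\beta(\theta)=\tfrac1{10}\cos3\theta+\delta\theta,\qquad 0.01\le\delta\theta\le0.99 .$$
The quantity $|s-\frac1{10}\cos3\theta|$ depends only on the line and increases strictly along $G$. So $G$ is embedded.

Let $x(\theta)\in\partial D$ have outer normal $\omega_\theta$. The pivot is $x(\theta)-(1-\delta\theta)\omega_\theta+\delta\omega_\theta^\perp$. The first two terms give an interior point of the chord from $x(\theta)$ to $x(\theta+\pi)=x(\theta)-2\omega_\theta$. These points stay in a compact subset of $D$ that does not depend on $\delta$. Fix $\delta>0$ so small that all pivots lie in $D$ and $2\pi\delta<0.01$.

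Suppose $U$ contains a hyperbolic curve, and put $q_j(\theta)=s_j(\theta)-\frac1{10}\cos3\theta\in(-1,1)$. The periodic function $q_j$ never equals $\delta\theta$ on the parameter interval. Hence either $q_j>0.98$ everywhere or $q_j<0.02$ everywhere. By (2.2), the same alternative holds for $-q_j$. So each $q_j$ has oscillation at most $0.04$.

By (2.2) and (2.3), however, $n^{-1}\sum_jq_j$ has average $-0.1$ over the angles $\theta_k$ and average $0.1$ over the angles $\theta_k+\pi$. This contradiction proves part 2 of Theorem 3.4.

### 5.3. The full weight of the variational model

In Theorem 3.1, take closed metals obtained by reducing the radii of all the $B_j$ by the same small amount. By the construction in Appendix C, at least two of them have the largest diameter $d$.

Let $u=u_0+\mu\sum_j\mathbf 1_{D_j}$ and $Y=\mathcal Pu$. Here $u_0\ge0$ is an image that is positive on $\operatorname{supp}f$. Then $\max Y\ge2\mu d$, whereas $Y\le\mu d+\|\mathcal Pu_0\|_\infty$ outside $O_m$.

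For any threshold $t>1/2$, including the default $t=0.94$ of [2], it follows that $O_t\subset O_m$ when $\mu$ is large. The same holds for $u+\kappa f$ when $|\kappa|$ is small. These nonnegative objects have the same weight $W$ and the same retained data, and they differ in the tissue. Their common mask $O_m\cup O_t$ contains no hyperbolic curve.

## 6. Conclusions

A search for points, ellipses or algebraic curves of higher degree among the discarded rays cannot in general decide uniqueness in MAR, even for circular metals. For small metals with a retained scan, Theorem 3.3 identifies the discrepancy exactly: a curve needs equal weights on the two sides of each pivot, whereas an image needs only both sides or neither to be occupied.

We have not minimized the number of discs in Theorem 3.1, and we make no claim about which solution a regularizer selects. The pencil of Lemma 4.1 has four spectral bands, whereas the mask in [8] has two. We do not know whether the curve criterion holds for masks consisting of three disjoint bands.

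## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* For self-adjoint $X,Y$ we have $\|e^{-iX+Y}\|\le e^{\max\operatorname{spec}Y}$. So $\widehat w$ is entire and $|\widehat w(\zeta)|\le e^{H(\operatorname{Im}\zeta)}$, where $H$ is the support function of the joint numerical range. The Paley–Wiener–Schwartz theorem gives the support statement. The distribution is real because $\widehat w(-\xi)=\overline{\widehat w(\xi)}$.

By the Fourier slice theorem, $\mathcal Pw(\theta,\cdot)$ is the spectral measure of $A_\theta$ in the state $\psi$. Hence $\mathcal Pf(\theta,\cdot)=\mathcal Pw(\theta,\cdot)*\mathcal P\varphi(\theta,\cdot)$ is nonnegative, has mass one, and is supported uniformly close to $\operatorname{spec}A_\theta$. ∎

*Proof of Lemma 2.2.* Put $m_k(y)=\langle f,(x_1+yx_2)^k\rangle$ and
$$\Phi(z,y)=\Big\langle f,\frac1{z-x_1-yx_2}\Big\rangle=\sum_{k\ge0}\frac{m_k(y)}{z^{k+1}} .$$
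This function is holomorphic for complex $y$ and $|z|>C(1+|y|)$. It is not identically zero, since polynomials are dense in $C^\infty$.

For uncountably many real $y$, the function $\Phi(\cdot,y)$ is rational. By Kronecker's theorem, the Hankel matrix $(m_{i+j}(y))$ then has finite rank. One bound on the rank holds for infinitely many $y$. The minors are polynomials in $y$, so the matrix has finite rank over the field $\mathbb C(y)$. Kronecker's theorem now gives $\Phi=q/p$ with coprime $p,q\in\mathbb C(y)[z]$, where $p$ is monic of degree $n\ge1$.

For all but finitely many complex $y$, every root of $p(\cdot,y)$ is a pole of $\Phi(\cdot,y)$, and so has modulus at most $C(1+|y|)$. The coefficient of $z^{n-j}$ in $p$ is thus a rational function bounded by a multiple of $(1+|y|)^j$. It is therefore a polynomial of degree at most $j$. Hence $p$ homogenizes to a polynomial of degree $n$ that is monic in $z$.

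For real $y$, the function $\Phi(\cdot,y)$ is the Cauchy transform of a rescaled projection of $f$. Its poles are real and lie in the support of that projection. So, in all but finitely many directions, the roots of $p$ are real and give lines of $\operatorname{supp}\mathcal Pf$. Continuity of the roots extends this to every direction. ∎

## Appendix B. Proof of Lemma 4.1

*A matrix pencil.* Let $T$ be the $4\times4$ matrix with subdiagonal $(\sqrt a,\,1-a,\,\sqrt a)$ and all other entries zero. Put $A^0_\theta=e^{-i\theta}T+e^{i\theta}T^*$. A diagonal unitary conjugates $A_\theta^0$ to $T+T^*$, whose characteristic polynomial is $(z^2-a^2)(z^2-1)$. So $\operatorname{spec}A^0_\theta=L$ for every $\theta$.

The matrices $X_k=A^0_{\theta_k}$ sum to zero. A matrix commuting with all of them commutes with $T$ and $T^*$. It is then a polynomial in $T$ and also a polynomial in $T^*$, so it is scalar.

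Let $\mathfrak h$ be the real space of Hermitian $4\times4$ matrices. On $\mathfrak h^3$, define a linear map and a real skew form by
$$\Lambda(g)=\sum_ki[g_k,X_k],\qquad \Omega(g,g')=\sum_k\operatorname{tr}\big(i[g_k,g_k']X_k\big).$$
The orthogonal complement of the range of $\Lambda$ consists of the Hermitian matrices commuting with every $X_k$. So the range is the $15$-dimensional space of traceless Hermitian matrices.

The radical of $\Omega$ consists of the triples with $[g_k,X_k]=0$ for all $k$. It has dimension $12$, because each $X_k$ has simple eigenvalues. Thus $\Omega$ has rank $48-12=36$, and its restriction to $\ker\Lambda$ has rank at least $36-2\cdot15=6$. We can therefore choose $g^1,\dots,g^4\in\ker\Lambda$ with
$$\Omega(g^1,g^2)=\Omega(g^3,g^4)=-24,$$
and with $\Omega(g^p,g^q)=0$ for all other pairs $p<q$.

*An infinite-dimensional perturbation.* Let $S_1,S_2$ be isometries of $\ell^2$ with $S_1S_1^*+S_2S_2^*=I$. Write $S_1=y_1+iy_2$ and $S_2=y_3+iy_4$ with self-adjoint $y_p$. Then
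$$2i[y_1,y_2]+2i[y_3,y_4]=\sum_{j=1}^2(S_j^*S_j-S_jS_j^*)=I. \tag{B.1}$$
On $\mathbb C^4\otimes\ell^2$, identify $X_k$ with $X_k\otimes I$ and put
$$H_k=\sum_{p=1}^4g_k^p\otimes y_p,\qquad Q=-\frac12\sum_k[H_k,[H_k,X_k]].$$
Since $g^p\in\ker\Lambda$, we have $\sum_k[H_k,X_k]=0$.

Expand $[H,[H,X]]=H^2X-2HXH+XH^2$ and take the partial trace over $\mathbb C^4$. By (B.1),
$$\operatorname{Tr}_{\mathbb C^4}Q=-\sum_{p,q,k}\operatorname{tr}\big([g_k^p,g_k^q]X_k\big)\,y_py_q=i\sum_{p,q}\Omega(g^p,g^q)\,y_py_q=-12I .$$
Hence $Q+3I$ is a finite sum of traceless Hermitian matrices tensored with self-adjoint operators. Since $\Lambda$ maps onto the traceless Hermitian matrices, there are bounded self-adjoint $K_k$ with $\sum_ki[K_k,X_k]=-Q-3I$.

Put $V_k=\exp(i\tau H_k+i\tau^2K_k)$. Taylor expansion in operator norm gives
$$R:=\sum_kV_kX_kV_k^*=\tau^2\Big(Q+\sum_ki[K_k,X_k]\Big)+O(\tau^3)=-3\tau^2I+O(\tau^3).$$
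The self-adjoint operators $X_k'=V_kX_kV_k^*-R/3$ sum to zero. So the pencil
$$A_\theta=\tfrac23\sum_k\cos(\theta-\theta_k)X'_k$$
satisfies $A_{\theta_k}=X_k'$.

For fixed $k$, the difference $A_\theta-V_kA_\theta^0V_k^*$ is a pencil of norm $O(\tau)$. Its value at $\theta_k$ is $\tau^2I+O(\tau^3)$. Consequently
$$A_{\theta_k+\phi}=V_kA^0_{\theta_k+\phi}V_k^*+\tau^2I+O(\tau^3+\tau|\phi|).$$
The first term on the right is self-adjoint with spectrum $L$, and (4.1) follows. ∎

## Appendix C. Proof of Lemma 4.2

Let $N$ be a large multiple of $12$ and put $h=\pi/(2N)$. Both $\pi/3$ and $\pi/2$ are multiples of $4h$.

*One ring of discs.* We place $N$ open discs with centres at the polar angles $uh$, where $u\equiv1\pmod4$. A disc has *type* $(\alpha,\beta)$ if the radial segment $1+\alpha h^2/2<|x|<1+\beta h^2/2$ is a diameter of it. For bounded $|u-v|$, the line $\ell(vh,1+\sigma h^2/2)$ meets such a disc exactly when
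$$\alpha<\sigma+(u-v)^2+O(h^2)<\beta. \tag{C.1}$$

Near each of the six directions $j\pi/3$, measure $u$ and $v$ from that direction and assign the following types.

| | $u=-3$ | $u=1$ | $u=5$ |
|---|---|---|---|
| $j$ even | $(9,145)$ | $(-1,145)$ | $(25,145)$ |
| $j$ odd | $(-1,9)$ | $(-1,145)$ | $(-1,25)$ |

All other discs are *ordinary*, of type $(-1,17)$. Finally, change the radii of the discs $u=-3$ and $u=5$ by $O(h^4)$ so that they are exactly tangent to $\ell(j\pi/3,1)$. They lie beyond this line for even $j$, and on the side of the origin for odd $j$.

Call this ring $\mathcal N$. Our configuration is $\mathcal N\cup a\mathcal N$, with
$$a=h/4,\qquad r_1=a\cos(\pi/3+h),\qquad r_2=2a .$$
For large $N$, the closures of these $2N$ discs are disjoint and miss the origin.

*Property (a).* By scaling, it suffices to treat $\mathcal N$ and the tangents $\sigma=0$. Outside the six windows $-7\le v\le9$, the number $v$ lies between two consecutive ordinary discs. Both satisfy $(u-v)^2\le16$, so both are met.

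Inside a window, the disc $u=1$ is always met, because $(1-v)^2\le64$. For $v\neq0$, a second disc is met as follows.

- For even $j$, take $u=-3$ if $0<v\le9$, and $u=5$ if $-7\le v<0$. In both cases $u^2<(u-v)^2\le144$.
- For odd $j$, take $u=5$ if $0<v\le9$, and $u=-3$ if $-6<v<0$. In both cases $(u-v)^2<u^2$. If $-7\le v\le-6$, take the ordinary disc $u=-7$.

The comparisons with $u^2$ are unaffected by the error in (C.1), because the tangency is exact and $\cos((u-v)h)$ decreases with $|u-v|$. Every other inequality has a margin of at least one. The twelve exceptional lines are excluded by (d), proved below.

*Property (b).* Each line $\ell(\theta_k,\lambda)$ meets one open disc, and so do all nearby lines. It is also tangent to two discs lying in $\{x\cdot\omega_{\theta_k}>\lambda\}$. Such a disc, of radius $\varrho$, has centre $(\lambda+\varrho)\omega_{\theta_k}+d\,\omega_{\theta_k}^\perp$, and the two values of $d$ have opposite signs.

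A nearby line $\ell(\theta_k+\phi,\lambda+\sigma)$ meets this disc when $\sigma>d\phi+O(\phi^2)$. Choosing the disc with $d\phi\le0$ gives (b) for small $\eta$.

*Property (d).* Project $\mathcal N$ onto $\omega_{\theta_k}$. The angular distances of the centres from $\theta_k$ are $ph$, where each odd $p\in[1,2N-1]$ occurs exactly once.

Consider two discs with indices $7\le p<p+2\le2N-7$. If both are ordinary, their projected centres differ by at least
$$2\sin(8h)\sin h=(16+o(1))h^2,$$
while their radii sum to $9h^2$. If one is not ordinary, then $ph$ is near $\pi/3$ or $2\pi/3$, and the centres differ by a quantity of order $h$. So the projections of the discs with $7\le p\le2N-7$ are ordered and disjoint.

At either end, (C.1) shows that the disc $u=-7$ projects into $\sigma<-32+o(1)$. The three special discs there project into $\sigma>-26-o(1)$. Overlaps therefore occur only within the two special triples, and each overlap involves a tangent disc. It follows that $\ell(\theta_k,s)$ meets two discs of $\mathcal N$ only if
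$$s\in(-1,-1+Ch^2)\cup(1,1+Ch^2).$$

The same statement, scaled by $a$, holds for $a\mathcal N$. The ring $a\mathcal N$ projects into $|s|<h/2$. The ring $\mathcal N$ projects outside this interval, because $p$ is odd and $N$ is even, so that $|\cos ph|\ge\sin h$. Thus no line $\ell(\theta_k,s)$ meets both rings, and (d) follows.

*Property (c).* Let $\lambda\in\{a,1\}$ and $0\le r\le3\lambda/4$. If $\ell(\theta,r)$ meets the disc of $\lambda\mathcal N$ at polar angle $uh$, then
$$uh-\theta=\pm\arccos(r/\lambda)+O(h^2)\pmod{2\pi}. \tag{C.2}$$
Modulo $4h$, the left side equals $h-\theta$ for every disc.

For $r=r_2$, only the outer ring can be met, and the right side is $\mp h/2+O(h^2)$ modulo $4h$. For $r=r_1$, it is $\mp h/8+O(h^2)$ for the outer ring and $\pm h+O(h^2)$ for the inner ring.

In each case these residues are separated by at least $h/4-O(h^2)$. So any two discs met by the line belong to the same ring and have the same sign in (C.2). Their polar angles then differ by $O(h^2)$, so they coincide. ∎

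## Appendix D. Proof of Lemma 4.3

Let $d>0$ be the distance from $S$ to the pivots of $G'$. On a local graph of $G'$, put $g_x(\theta)=x\cdot\omega_\theta-\beta(\theta)$. For $x\in S$,
$$g_x^2+(g_x')^2=|x-c(\theta)|^2\ge d^2 .$$
Choose $\eta\in(0,1)$ so that every $g_x$ and $g_x'$ varies by at most $d/4$ on parameter intervals of length $2\eta$. If $|g_x|\le d/2$ somewhere on such an interval, then $|g_x'|\ge d/2$ throughout it. Hence each such interval contains at most one zero of $g_x$. Finitely many intervals cover $G'$, so the degrees are bounded.

It follows that (4.2) is an $O(\tau)$ perturbation of a diagonal pencil. Its spectrum therefore consists of lines within $O(\tau)$ of $S$.

Fix a line $\ell_0=\ell(\vartheta,\beta(\vartheta))$ of $G$. All constants below are independent of $\ell_0$. Decreasing $\eta$, we may assume that $G'$ contains the graph of $\beta$ over $I=[\vartheta-\eta,\vartheta+\eta]$. Call an edge *active* if its line lies on this arc. Each vertex belongs to at most one active edge.

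Put $g_v=g_{x_v}(\vartheta)$, so that $|g_v|$ is the distance from $x_v$ to $\ell_0$. Write
$$A_\vartheta-\beta(\vartheta)=M_0+M_1,\qquad\Gamma=\operatorname{diag}(|g_v|+\tau),$$
where $M_0$ contains the diagonal and the active edges, and $M_1$ contains the other edges.

The operator $M_0$ is a direct sum of blocks of size one or two. For a block of size one, $g_{x_v}$ has no zero in $I$, and so $|g_v|\ge\eta d/2$. A block of size two comes from an edge whose line has parameter $\vartheta+\phi$, with $|\phi|\le\eta$. It equals
$$\begin{pmatrix}g_v&\pm\tau\cos\phi\\ \pm\tau\cos\phi&g_{v'}\end{pmatrix}.$$
The two points lie on opposite sides of the pivot, so $g_vg_{v'}\le0$. Both $|g_v|$ and $|g_{v'}|$ lie between $d|\phi|/2$ and $C|\phi|$. The determinant thus has modulus at least $(d^2\phi^2+\tau^2)/4$, and the inverse has norm $O\big((|\phi|+\tau)^{-1}\big)$. Therefore
$$\|\Gamma^{1/2}M_0^{-1}\Gamma^{1/2}\|\le C. \tag{D.1}$$

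Now consider an inactive edge. Since $G'$ is compact and embedded, its line stays a fixed distance from $\ell_0$ in the manifold of lines. Its two points lie in $S$ and are at least $2d$ apart. So at least one of them has distance at least some fixed $c_1>0$ from $\ell_0$.

Every entry of $\Gamma^{-1/2}M_1\Gamma^{-1/2}$ consequently has modulus at most $\tau/\sqrt{c_1\tau}$. As the degrees are bounded,
$$\|\Gamma^{-1/2}M_1\Gamma^{-1/2}\|\le C\sqrt\tau. \tag{D.2}$$
By (D.1), (D.2) and the Neumann series, $M_0+M_1$ is invertible for small $\tau$. Thus $\ell_0$ is not in the spectrum. ∎

## Appendix E. Proof of Lemma 4.4

*Part 1.* We use the two Bernstein–Walsh estimates [14]:

- A function holomorphic near a finite union of compact real intervals is approximated there by polynomials of degree $n$ with error $O(e^{-cn})$, for some $c>0$.
- Given $c>0$ and a compact interval $I$, there is a complex neighbourhood of $I$ on which every trigonometric polynomial $F$ of degree $n$ satisfies $|F|\le e^{cn/2}\max_I|F|$.

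On a small interval $I$, we may replace $\alpha$ and $\beta$ by constants near which $\mathcal Pf$ vanishes. For $\theta\in I$, the supports of $\mathcal Pf(\theta,\cdot)$ then lie in a fixed finite union of intervals near which $s^k\mathbf 1_{[\alpha,\beta]}(s)$ is holomorphic. Approximate this function by polynomials $q_n$ as above.

By (2.1), the integrals $\int q_n\mathcal Pf\,ds$ are trigonometric polynomials of degree at most $n$. They converge on $I$ at rate $O(e^{-cn})$. The second estimate, applied to successive differences, gives uniform convergence on a complex neighbourhood of $I$. This proves analyticity.

*Part 2.* Put $n=|E|$ and $\Pi(z,\theta)=\prod_{x\in E}(z-x\cdot\omega_\theta)$. For $x\ne x'$, the function $(x-x')\cdot\omega_\theta$ has only real zeros, and these lie in $\Theta$. So there is $r>0$ such that $|(x-x')\cdot\omega_\theta|\ge2r$ on $Z$ for all such pairs. On the circle $|z-x\cdot\omega_\theta|=r$ we then have $|\Pi(z,\theta)|\ge r^n$.

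For $\varepsilon\le1$ we have $|\Pi(s,\theta)|\le C_E\varepsilon$ on $\operatorname{supp}\mathcal Pf$, where $C_E$ depends only on $E$. Choose $\varepsilon_1<\min(r,1)$ with $e^nC_E\varepsilon_1<r^n$. Put
$$F_j(z,\theta)=\int\frac{\Pi(z,\theta)-\Pi(s,\theta)}{z-s}\,\Pi(s,\theta)^j\,\mathcal Pf(\theta,s)\,ds .$$
For real $\theta\in Z$, Cauchy's formula and the geometric series give
$$\mu_{x,k}(\theta)=\sum_{j\ge0}\frac1{2\pi i}\oint_{|z-x\cdot\omega_\theta|=r}\frac{z^kF_j(z,\theta)}{\Pi(z,\theta)^{j+1}}\,dz. \tag{E.1}$$

By (2.1), $F_j$ is a polynomial in $z$ and a trigonometric polynomial of degree at most $n(j+1)$ in $\theta$. For $z$ in a bounded set and real $\theta$, it is $O\big((C_E\varepsilon)^j\big)$. By Bernstein's inequality, it is $O\big((e^nC_E\varepsilon)^j\big)$ on $|\operatorname{Im}\theta|<1$. Each term of (E.1) is therefore holomorphic on $Z$, and the series converges uniformly there. ∎
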